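\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Shuffled Extragradient for Variational Inequalities:\\
A One-Step Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Medyakov, Molodtsov, Evseev, Petrov and Beznosikov showed that the proximal
\textsc{Extragradient} method with shuffled data converges linearly to a
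neighborhood of the solution of a strongly monotone finite-sum variational
inequality. Their proof refers each iterate back to the start of its epoch and
controls the resulting drift through a recursion with memory. We give a short
deterministic proof with no drift estimate. Once the iterates are shifted by
the partial sums of the noise at the solution, a device known from shuffled
gradient descent, the usual extragradient inequality becomes a one-step
recursion. This gives the full theorem for every sequence of permutations, with
better constants and with a stepsize bound that does not depend on the number
$n$ of operators. For random permutations, the same recursion also saves a
factor of $n$ in the noise term.
\end{abstract}

\section{Introduction}

Variational inequalities (VIs) give a common language for optimization and
equilibrium problems. Given an operator $F$ on a set $Z\subseteq\R^d$ and a
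proper, convex, lower semicontinuous function $g$, the task is to find
$z^*\in\dom g$ with
\begin{equation}\label{eq:vi}
  \langle F(z^*),z-z^*\rangle+g(z)-g(z^*)\ge 0\qquad\text{for all }z\in Z.
\end{equation}

\begin{example}[Minimization]
For a smooth convex $f$ and $F=\nabla f$, the solutions of \eqref{eq:vi} are
the minimizers of $f+g$.
\end{example}

\begin{example}[Saddle points]
For a smooth convex-concave $f(u,v)$, take $F=(\nabla_u f,-\nabla_v f)$ and
$g(u,v)=g_1(u)+g_2(v)$. The solutions are then the saddle points of
$f(u,v)+g_1(u)-g_2(v)$.
\end{example}

In learning problems $F$ is an average $\frac1n\sum_{i=1}^nF_i$ over a dataset,
and an iteration can afford only one summand. The summands are commonly visited
in epochs, each following a permutation of $\{1,\dots,n\}$. Random Reshuffling
(RR) draws a new uniform permutation for every epoch, while Shuffle Once (SO)
draws one and keeps it. In both cases the current operator is correlated with
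the current point, so the usual stochastic arguments do not apply.

The main theorem of \citet[Theorem~1]{medyakov2025} concerns proximal
\textsc{Extragradient} under RR and SO. Let every $F_i$ be $L$-Lipschitz and
$\mu$-strongly monotone, and let $\sigma_*^2$ bound the mean of
$\|F_i(z^*)\|^2$. The theorem states that, for stepsizes
$\gamma\le\min\{\frac1{2\mu n},\frac1{6L}\}$, the point $z^{Sn}$ reached after
$S$ epochs satisfies
\begin{equation}\label{eq:original}
  \|z^{Sn}-z^*\|^2\le\Bigl(1-\frac{\gamma\mu}{2}\Bigr)^{Sn}\|z^0-z^*\|^2
  +\frac{256\gamma n^2\sigma_*^2}{\mu}.
\end{equation}
The proof given there bounds the expectation of the left-hand side. Our purpose
is to derive \eqref{eq:original} by a simpler route, which also yields it
without the expectation.

\paragraph{Related Works.}
\textsc{Extragradient} is due to \citet{korpelevich1976}, and the inequality
from which we start is a form of the standard estimate for one of its steps;
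see also \citet{nemirovski2004}. With independent sampling the method was
studied by \citet{juditsky2011}. \citet{mishchenko2020rev} analyzed the version
that uses the same sample in both half-steps, and \citet{alacaoglu2022} a
version with variance reduction.

For unconstrained problems, sampling without replacement was treated by
\citet{das2022} for descent-ascent and proximal point methods, and by
\citet{emmanouilidis2024} and \citet{chae2024} for \textsc{Extragradient}; see
the survey of \citet{emmanouilidis2026}. The bound of
\citet{emmanouilidis2024} needs only the average $F$ to be strongly monotone
and has a noise term of order $\gamma^2$. It requires $g=0$ and much smaller
stepsizes (Table~\ref{tab:comparison}), so it does not imply
\eqref{eq:original}. We know of no earlier proof of \eqref{eq:original} other
than the original one.

The shift that we use comes from minimization. \citet{mishchenko2020rr}
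compared the iterates of shuffled gradient descent with the minimizer displaced
by partial sums of the gradients at the minimizer. \citet{liu2026} put this
displacement on the iterates and called the result the \emph{shadow sequence}.
Our sequence is defined by their formula, with the gradients replaced by the
centered values $F_i(z^*)-F(z^*)$. Similar virtual iterates appear in the
analysis of asynchronous methods \citep{mania2017} and of error feedback
\citep{stich2020}. The two shuffling analyses rely on inequalities for
gradients of smooth convex functions, which general monotone operators do not
satisfy. What we add is the observation that the two negative squares in the
extragradient estimate are enough to absorb the shift, even with a proximal map
in every half-step.

\begin{table}[t]
\centering\small
\caption{Guarantees for shuffled \textsc{Extragradient} on strongly monotone
problems. In the first row the extrapolation stepsize is $2\gamma$, and only
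$F$ has to be strongly monotone.}
\label{tab:comparison}
\smallskip
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|c|}
\hline
\textbf{Reference} & \textbf{Prox?} & \textbf{Largest $\gamma$}
& \textbf{Noise term} & \textbf{Sense}\\ \hline
\citet{emmanouilidis2024} & no & $\Theta\bigl(\frac{\mu}{nL^2}\bigr)$
& $\mathcal O(\gamma^2nL^2\sigma_*^2/\mu^2)$ & expectation\\ \hline
\citet{medyakov2025} & yes & $\min\{\frac1{2\mu n},\frac1{6L}\}$
& $256\gamma n^2\sigma_*^2/\mu$ & expectation\\ \hline
Theorem~\ref{th:eg} & yes & $\frac1{4L}$
& $3\gamma n^2\sigma_*^2/\mu$ & every order\\ \hline
Corollary~\ref{cor:eg} & yes & $\frac1{4L}$
& $3\gamma n\sigma_*^2/\mu$ & expectation\\ \hline
\end{tabular}
\end{table}

\paragraph{Contributions.}
\begin{itemize}
\item \emph{A simpler proof.} We obtain \eqref{eq:original} from an inequality
between two consecutive points and a geometric series. The argument involves no
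probability and no auxiliary parameters.
\item \emph{Sharper estimates.} The same proof covers arbitrary permutations
and removes the condition $\gamma\le\frac1{2\mu n}$. Averaging its recursion
replaces $n^2$ by $n$ for RR and SO.
\item \emph{Variance reduction.} For completeness, we give a condensed proof of
the second theorem of \citet{medyakov2025} from the same basic inequalities.
\end{itemize}

\section{Setup}

\paragraph{Assumptions.}
The set $Z$ contains $\dom g$ and the starting points, so that the hypotheses
apply at all iterates. A closed convex constraint is imposed by adding its
indicator to $g$. We fix a solution $z^*$ and constants $0<\mu\le L$. The
inequality $\mu\le L$ follows from the first two assumptions unless $Z$ is a
single point.

\begin{assumption}\label{as:lip}
For all $i$ and all $u,v\in Z$, we have $\|F_i(u)-F_i(v)\|\le L\|u-v\|$.
\end{assumption}
\begin{assumption}\label{as:mon}
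For all $i$ and all $u,v\in Z$, we have
$\langle F_i(u)-F_i(v),u-v\rangle\ge\mu\|u-v\|^2$.
\end{assumption}
\begin{assumption}\label{as:noise}
At the solution, $\frac1n\sum_{i=1}^n\|F_i(z^*)\|^2\le\sigma_*^2$.
\end{assumption}

These are the hypotheses of \citet{medyakov2025}. They also list
$\|F(z^*)\|^2\le\sigma_*^2$, which is a consequence of
Assumption~\ref{as:noise}.

\paragraph{Proximal Operator.}
The methods access $g$ through
$\prox_{\gamma g}(u)=\arg\min_v\{\gamma g(v)+\frac12\|v-u\|^2\}$. We use two
textbook properties of this map \citep[Chapter~12]{bauschke2017}. It is
$1$-Lipschitz, and the point $v=\prox_{\gamma g}(u)$ lies in $\dom g$ and
satisfies
\begin{equation}\label{eq:prox}\tag{Prox}
  \langle v-u,v-w\rangle\le\gamma\bigl(g(w)-g(v)\bigr)
  \qquad\text{for all }w\in\R^d.
\end{equation}

\section{Algorithms and Convergence Analysis}

\subsection{Extragradient}

We number the iterations consecutively across epochs.
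Algorithm~\ref{alg:eg} leaves the choice of permutations open. The choices RR
and SO give Algorithms~1 and~2 of \citet{medyakov2025}.

\begin{algorithm}[ht]
\caption{Shuffled \textsc{Extragradient}}\label{alg:eg}
\begin{algorithmic}[1]
\State \textbf{Input:} point $z^0$, stepsize $\gamma>0$, number of epochs $S$
\For{$s=0,\dots,S-1$}
  \State Let $(i_{sn},\dots,i_{sn+n-1})$ be a permutation of $\{1,\dots,n\}$
  \For{$k=sn,\dots,sn+n-1$}
    \State $z^{k+1/2}=\prox_{\gamma g}\bigl(z^k-\gamma F_{i_k}(z^k)\bigr)$
    \State $z^{k+1}=\prox_{\gamma g}\bigl(z^k-\gamma F_{i_k}(z^{k+1/2})\bigr)$
  \EndFor
\EndFor
\State \textbf{Output:} $z^{Sn}$
\end{algorithmic}
\end{algorithm}

If one repeats the deterministic analysis for this method, a single extra term
appears, namely $-2\gamma\langle\xi_{i_k},z^{k+1/2}-z^*\rangle$ with
$\xi_i=F_i(z^*)-F(z^*)$. We remove it by the change of variables
\begin{equation}\label{eq:shift}
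  x^k=z^k+e^k,\qquad e^k=\gamma\sum_{j=0}^{k-1}\xi_{i_j}.
\end{equation}
The vectors $\xi_1,\dots,\xi_n$ sum to zero. Hence the shift $e^k$ stays small
and vanishes at the end of each epoch, and it is enough to prove convergence
for $x^k$.

\begin{theorem}\label{th:eg}
Under Assumptions~\ref{as:lip}--\ref{as:noise}, let $0<\gamma\le\frac1{4L}$.
For every $S$ and every choice of the permutations, the output of
Algorithm~\ref{alg:eg} satisfies
\[
  \|z^{Sn}-z^*\|^2\le(1-\gamma\mu)^{Sn}\|z^0-z^*\|^2
  +\frac{3\gamma n^2\sigma_*^2}{\mu}.
\]
\end{theorem}

The range of stepsizes contains the range in \eqref{eq:original}, and each term
on the right is at most its counterpart there. Thus \eqref{eq:original} holds
for every realization of RR and SO, and therefore also in expectation.

\begin{corollary}\label{cor:eg}
In the setting of Theorem~\ref{th:eg}, both RR and SO give
\[
  \E\|z^{Sn}-z^*\|^2\le(1-\gamma\mu)^{Sn}\|z^0-z^*\|^2
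  +\frac{3\gamma n\sigma_*^2}{\mu}.
\]
\end{corollary}

\begin{remark}
Let $R=\|z^0-z^*\|$ and $0<\varepsilon\le R^2$. With
$\gamma=\min\{\frac1{4L},\frac{\mu\varepsilon}{6n\sigma_*^2}\}$ and
$S=\lceil\frac1{\gamma\mu n}\log\frac{2R^2}{\varepsilon}\rceil$, both terms in
Corollary~\ref{cor:eg} are at most $\varepsilon/2$. The number of oracle calls
is then
\[
  \mathcal O\Bigl(n+\Bigl(\frac L\mu+\frac{n\sigma_*^2}{\mu^2\varepsilon}\Bigr)
  \log\frac{2R^2}{\varepsilon}\Bigr).
\]
For arbitrary permutations, Theorem~\ref{th:eg} gives the same count with
$n^2\sigma_*^2$ in place of $n\sigma_*^2$.
\end{remark}

The proofs are in Appendix~\ref{app:eg}. Our argument and the original one both
begin with the proximal inequalities for a single step. After that,
\citet{medyakov2025} proceed in four stages. They condition on the first point
of the epoch, bound the drift from that point by unrolling the epoch, sum a
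recursion with $n$ delayed terms against exponential weights, and tune
auxiliary parameters so that the delayed terms are absorbed. We replace all
four stages by the substitution \eqref{eq:shift} and three uses of
$\|u+v\|^2\le2\|u\|^2+2\|v\|^2$.

Avoiding the conditioning has a further benefit. That stage uses the identity
$\E[F_{i_k}(z^*)\mid z^{sn}]=F(z^*)$ for $k$ in epoch $s$. The identity is
valid for RR. For SO it is not available after the first epoch, since $z^{sn}$
depends on the permutation that is being reused. The question does not arise in
a deterministic proof.

\subsection{Extragradient with Variance Reduction}

The second method of \citet{medyakov2025} adapts the scheme of
\citet{alacaoglu2022}. It takes the indices $i_k$ as in Algorithm~\ref{alg:eg},
keeps a reference point $\omega^k$, and for a parameter $\alpha\in(0,1)$
performs
\begin{equation}\label{eq:vr}
\begin{aligned}
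  \bar z^k&=\alpha z^k+(1-\alpha)\omega^k,\\
  z^{k+1/2}&=\prox_{\gamma g}\bigl(\bar z^k-\gamma F(\omega^k)\bigr),\\
  z^{k+1}&=\prox_{\gamma g}\bigl(\bar z^k
    -\gamma[F_{i_k}(z^{k+1/2})-F_{i_k}(\omega^k)+F(\omega^k)]\bigr).
\end{aligned}
\end{equation}
An independent coin then sets $\omega^{k+1}=z^k$ with probability $p$, and
$\omega^{k+1}=\omega^k$ otherwise.

\begin{theorem}\label{th:vr}
Under Assumptions~\ref{as:lip} and~\ref{as:mon}, let $0<p\le\frac12$,
$\alpha=1-p$ and $0<\gamma\le\frac{p\mu}{6L^2}$. For the method \eqref{eq:vr},
the quantity $V^k=\E\|z^k-z^*\|^2+\E\|\omega^k-z^*\|^2$ satisfies
\[
  V^T\le\Bigl(1-\frac{\gamma\mu}4\Bigr)^TV^0\qquad\text{for all }T\ge0.
\]
\end{theorem}

The case $p=1/n$ is Theorem~2 of \citet{medyakov2025}. There the choice
$\alpha=1-p$ is made inside the proof, and $\alpha>0$ forces $n\ge2$. The
argument in Appendix~\ref{app:vr} is a shortened form of theirs, and we claim
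no new idea in it.

\section{Conclusion}

The convergence of shuffled \textsc{Extragradient} rests on one property of
shuffling: the centered operator values at the solution have bounded partial
sums that return to zero after each epoch. Adding these sums to the iterates
reduces the analysis to a single step of the method. We have not determined
whether the factor $n$ in Corollary~\ref{cor:eg} is necessary.

\appendix

\section{Basic Inequalities}\label{app:basic}

For all $u,v,y\in\R^d$,
\begin{gather}
  \|u+v\|^2\le2\|u\|^2+2\|v\|^2,\label{eq:sum}\tag{Sum}\\
  \|v-z^*\|^2=\|u-z^*\|^2+2\langle v-u,y-z^*\rangle+\|v-y\|^2-\|u-y\|^2.
  \label{eq:norm}\tag{Norm}
\end{gather}
To check the identity, expand $\|v-z^*\|^2$ and $\|u-z^*\|^2$ around $y$. We
also need the standard estimate for an extragradient step.

\begin{lemma}\label{lem:step}
Let $z,a,b\in\R^d$, $y=\prox_{\gamma g}(z-\gamma a)$ and
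$z^+=\prox_{\gamma g}(z-\gamma b)$. Then
\[
  \bigl\langle z^+-z+\gamma(b-F(z^*)),\,y-z^*\bigr\rangle
  \le\gamma^2\|a-b\|^2-\|z^+-y\|^2.
\]
\end{lemma}

\begin{proof}
Two uses of \eqref{eq:prox} and one of \eqref{eq:vi} give
\begin{align*}
  \langle z^+-z+\gamma b,\,z^+-z^*\rangle&\le\gamma\bigl(g(z^*)-g(z^+)\bigr),\\
  \langle y-z+\gamma a,\,y-z^+\rangle&\le\gamma\bigl(g(z^+)-g(y)\bigr),\\
  \langle-\gamma F(z^*),\,y-z^*\rangle&\le\gamma\bigl(g(y)-g(z^*)\bigr).
\end{align*}
Write $z^+-z^*=(y-z^*)+(z^+-y)$ in the first line and add the three lines. This
bounds the left-hand side of the claim by
$\gamma\langle a-b,z^+-y\rangle-\|z^+-y\|^2$. Since the proximal map is
$1$-Lipschitz, $\|z^+-y\|\le\gamma\|a-b\|$, and Cauchy--Schwarz completes the
proof.
\end{proof}

\section{Extragradient}\label{app:eg}

\begin{proof}[Proof of Theorem~\ref{th:eg}]
The vectors $\xi_i=F_i(z^*)-F(z^*)$ sum to zero, and
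$\frac1n\sum_i\|\xi_i\|^2=\frac1n\sum_i\|F_i(z^*)\|^2-\|F(z^*)\|^2\le\sigma_*^2$.
Completed epochs therefore contribute nothing to the sum in \eqref{eq:shift},
so for all $s$ and $k$
\begin{equation}\label{eq:small}
  e^{sn}=0,\qquad\|e^k\|\le\gamma\sum_{i=1}^n\|\xi_i\|\le\gamma n\sigma_*.
\end{equation}

Fix $k$ and put $i=i_k$ and $y=z^{k+1/2}$. Write $z,x,e$ for the vectors at
time $k$, and $z^+,x^+,e^+$ for those at time $k+1$. By \eqref{eq:shift},
\[
  z^+-z+\gamma\bigl(F_i(y)-F(z^*)\bigr)=x^+-x+\gamma\bigl(F_i(y)-F_i(z^*)\bigr).
\]
Hence Lemma~\ref{lem:step} with $a=F_i(z)$ and $b=F_i(y)$, together with
Assumptions~\ref{as:lip} and~\ref{as:mon}, gives
\[
  \langle x^+-x,y-z^*\rangle
  \le\gamma^2L^2\|z-y\|^2-\|z^+-y\|^2-\gamma\mu\|y-z^*\|^2.
\]
Insert this into \eqref{eq:norm} with $u=x$ and $v=x^+$. Since
$2\gamma^2L^2\le\frac14$ and $\frac12+2\gamma\mu\le1$, we get
\begin{align*}
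  \|x^+-z^*\|^2\le\|x-z^*\|^2
  &+\bigl[\|x^+-y\|^2-2\|z^+-y\|^2\bigr]\\
  &+\tfrac14\bigl[\|z-y\|^2-2\|x-y\|^2\bigr]\\
  &-\gamma\mu\bigl[2\|x-y\|^2+2\|y-z^*\|^2\bigr].
\end{align*}
By \eqref{eq:sum}, the first bracket is at most $2\|e^+\|^2$, the second is at
most $2\|e\|^2$, and the third is at least $\|x-z^*\|^2$. Thus
\begin{equation}\label{eq:rec}
  \|x^{k+1}-z^*\|^2\le(1-\gamma\mu)\|x^k-z^*\|^2
  +2\|e^{k+1}\|^2+\tfrac12\|e^k\|^2.
\end{equation}
By \eqref{eq:small}, the last two terms total at most
$3\gamma^2n^2\sigma_*^2$, while $x^0=z^0$ and $x^{Sn}=z^{Sn}$. Iterating
\eqref{eq:rec} and using $\sum_{j\ge0}(1-\gamma\mu)^j=\frac1{\gamma\mu}$ proves
the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eg}]
Under RR and under SO, the permutation of any given epoch is uniformly
distributed. For two distinct iterations $j,l$ of one epoch,
\[
  \E\langle\xi_{i_j},\xi_{i_l}\rangle
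  =\frac{\|\sum_i\xi_i\|^2-\sum_i\|\xi_i\|^2}{n(n-1)}\le0.
\]
The vector $e^k/\gamma$ is a sum of fewer than $n$ terms $\xi_{i_j}$ from one
epoch, each with $\E\|\xi_{i_j}\|^2\le\sigma_*^2$. Hence
$\E\|e^k\|^2\le\gamma^2n\sigma_*^2$. Take expectations in \eqref{eq:rec} and
iterate as before.
\end{proof}

\section{Extragradient with Variance Reduction}\label{app:vr}

\begin{proof}[Proof of Theorem~\ref{th:vr}]
Drop the index $k$ as above, and put $r=\|\omega-y\|$ and $\rho=\|y-z^*\|$. The
vectors $a=F(\omega)$ and $b=F_i(y)-F_i(\omega)+F(\omega)$ satisfy
$\|a-b\|\le Lr$ and $\|b-F(y)\|\le2Lr$. Since $F$ is $\mu$-strongly monotone,
\[
  \langle b-F(z^*),y-z^*\rangle\ge\mu\rho^2-2Lr\rho
  \ge\frac\mu2\rho^2-\frac{2L^2}{\mu}r^2.
\]
The stepsize condition gives
$\gamma\mu\le\gamma L\le\gamma L^2/\mu\le p/6$. Lemma~\ref{lem:step}, applied
at the point $\bar z$, now yields
\[
  2\langle z^+-\bar z,y-z^*\rangle+\|z^+-y\|^2
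  \le\Bigl(2\gamma^2L^2+\frac{4\gamma L^2}{\mu}\Bigr)r^2-\gamma\mu\rho^2
  \le\frac{5p}{6}r^2-\gamma\mu\rho^2.
\]
Take $v=z^+$ in \eqref{eq:norm}, and average the cases $u=z$ and $u=\omega$
with weights $1-p$ and $p$. With the last display, this gives
\[
  \|z^+-z^*\|^2\le(1-p)\|z-z^*\|^2+p\|\omega-z^*\|^2
  -\Bigl[(1-p)\|z-y\|^2+\frac p6r^2+\gamma\mu\rho^2\Bigr].
\]
Because $\gamma\mu\le p/6\le1-p$, the bracket is at least
$\gamma\mu(\|z-y\|^2+r^2+\rho^2)$. By \eqref{eq:sum}, this is at least
$\frac{\gamma\mu}4(\|z-z^*\|^2+\|\omega-z^*\|^2)$. Take expectations and add
the identity
\[
  \E\|\omega^+-z^*\|^2=p\,\E\|z-z^*\|^2+(1-p)\,\E\|\omega-z^*\|^2.
\]
The result is $V^{k+1}\le(1-\frac{\gamma\mu}4)V^k$, and the theorem follows by
induction.
\end{proof}

\end{document}
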